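\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem*{lemma*}{Lemma}

\newcommand{\arxiv}[1]{\href{http://arxiv.org/abs/#1}{\texttt{arXiv:#1}}}

\title{A Convexity Proof of\\ Boppana's Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Boppana's inequality states that $h(x^2) \ge \phi x h(x)$ on $[0,1]$,
where $h$ is the binary entropy function and $\phi$ is the golden ratio.
It has applications to Boolean formulas and to union-closed families of sets.
We derive it by applying the definition of convexity, once, to a power series with positive coefficients.
The proof involves no differentiation, no counting of roots, and no limits at the endpoints.
\end{abstract}

\section{Introduction}

This note gives a short, direct proof of a sharp inequality for the binary entropy function
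\[
  h(x) = -x \log x - (1 - x) \log(1 - x), \qquad 0 \le x \le 1.
\]
Throughout, logarithms are natural, $0 \log 0$ is read as~$0$,
and $\phi = (1 + \sqrt{5})/2$.

\begin{lemma*}[Boppana]
Every $x \in [0, 1]$ satisfies
\[
  h(x^2) \ge \phi x h(x),
\]
with equality exactly when $x$ is $0$, $1/\phi$, or~$1$.
\end{lemma*}

The inequality originates in Boppana's work on Boolean formulas~\cite{Boppana85};
its history is told in~\cite{Boppana23}.
It resurfaced in 2022, after Gilmer~\cite{Gilmer} obtained the first constant lower bound
for Frankl's union-closed sets conjecture.
Alweiss, Huang, and Sellke~\cite{AHS}, Chase and Lovett~\cite{CL},
Pebody~\cite{Pebody}, and Sawin~\cite{Sawin}
all relied on it to raise the constant to $(3 - \sqrt{5})/2$.

Several proofs are known.
The one in~\cite{AHS} uses a computer.
Boppana~\cite{Boppana23} differentiates $h(x^2) - \phi x h(x)$ three times,
bounds its number of roots by Rolle's theorem,
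identifies the roots with their multiplicities,
and determines the sign near~$0$.
The revised version of~\cite{Sawin} builds on that argument
to find where the ratio $h(x^2)/(x h(x))$ increases and decreases.
Ho~\cite{Ho} proves an extension, conjectured for integer exponents by Yuster~\cite{Yuster},
in which $x^2$ is replaced by $x^k$ for any real $k > 1$.
He computes the endpoint limits of $x^{k-1} h(x)/h(x^k)$, differentiates this ratio,
and solves the critical-point equation using a symmetry
and the concavity of the logarithmic mean $(t - 1)/\log t$.

The proofs of Boppana and Ho both work indirectly,
by locating all the roots or all the critical points of a transcendental function.
We replace that analysis with the two-step chain~\eqref{eq:chain} below.
The only analytic input is the series for $\log(1 - z)$,
and the equality cases can be read off from the chain.
We treat the exponent~$2$ only, and do not recover the extensions of Sawin and Ho.

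Two of our ingredients have precedents.
Our auxiliary function is $\phi + t$ divided by the logarithmic mean that appears in Ho's proof.
Also, reading convexity off the logarithmic series is a standard device;
Jiang~\cite{Jiang} and Costa and Sadhu~\cite{CS}, for example,
use it to show that $e^u h(e^{-u})$ is concave for $u > 0$.
To our knowledge, the reduction of the lemma to~\eqref{eq:chain} is new.

\section{Proof of the inequality}

The idea is to compare the values of one convex function at the three points
$x$, $1 - x^2$, and $1/(1 + x)$, which coincide when $x = 1/\phi$.

\begin{lemma*}[Boppana]
Every $x \in [0, 1]$ satisfies
\[
  h(x^2) \ge \phi x h(x),
\]
with equality exactly when $x$ is $0$, $1/\phi$, or~$1$.
\end{lemma*}

\begin{proof}
Both sides vanish at $0$ and~$1$, so assume $0 < x < 1$.
Put $a = 1/\phi = \phi - 1$, so that $a^2 + a = 1$.
The function
\[
  g(t) = \frac{(\phi + t) \log t}{t - 1}
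\]
is convex and strictly decreasing on $(0, 1)$, because for $0 < z < 1$ the series
\[
  g(1 - z) = (\phi + 1 - z) \sum_{n \ge 0} \frac{z^n}{n + 1}
           = \phi + 1 + \sum_{n \ge 1} \frac{\phi n - 1}{n(n + 1)} \, z^n
\]
has positive coefficients.
The weighted average $m = a^2 x + a(1 - x^2)$ is at most $1/(1 + x)$, because
\[
  1 - (1 + x) m = a x^3 + (2a - 1) x^2 - x + a^2 = (x - a)^2 (1 + a x).
\]
By convexity and then monotonicity,
\begin{equation} \label{eq:chain}
  a^2 g(x) + a \, g(1 - x^2) \;\ge\; g(m) \;\ge\; g\Bigl( \frac{1}{1 + x} \Bigr).
\end{equation}

It remains only to write this out.
Since $\phi + 1 = \phi^2$, we have
\[
  \phi + (1 - x^2) = (\phi + x)(\phi - x)
  \qquad \text{and} \qquad
  \phi + \frac{1}{1 + x} = \frac{\phi (\phi + x)}{1 + x} \, .
\]
Multiplying the two ends of~\eqref{eq:chain} by $x^2 (1 - x)/(\phi + x)$ therefore gives
\[
  -a^2 x^2 \log x - (1 - x)(1 - a x) \log(1 - x^2) \;\ge\; \phi x (1 - x) \log(1 + x).
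\]
Subtract $\phi x^2 \log x + \phi x (1 - x) \log(1 - x^2)$ from both sides.
The right side becomes $\phi x h(x)$.
The left side becomes $h(x^2)$, since $a^2 + \phi = 2$ and $\phi - a = 1$.
This proves the inequality.

If $x \ne a$, then $m < 1/(1 + x)$, so the second step of~\eqref{eq:chain} is strict.
If $x = a$, then every argument of~$g$ in~\eqref{eq:chain} equals~$a$, and equality holds.
\end{proof}

\end{document}
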